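# Deepen and Certify: How Well Can PBGNet Certify a Halfspace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Letarte et al. (2019) certify sign-activated networks by a PAC-Bayesian bound with unit-variance Gaussian prior and posterior, and ask which architecture and prior make this bound smallest. We study the question when inputs are uniform on the sphere in a fixed dimension $d_0\ge3$ and are labelled by an unknown homogeneous halfspace. The networks have no biases. Their widths and prior mean are arbitrary and may depend on the sample size $n$, but not on the data.

We prove three results. (i) With one hidden layer, no width and no prior mean certify every halfspace at a rate faster than $n^{-1/2}$, up to logarithms. (ii) This rate is attained, up to logarithms, when $d_0=3$. (iii) The optimal rate is $n^{-1/3}$ with no hidden layer and $(\ln n)/n$ with two or more. For every $d_0\ge3$, the one hidden layer rate is polynomially separated from both.

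## 1 Introduction

PAC-Bayesian theory allows a predictor to be trained by minimizing its own guarantee. Letarte et al. (2019) did this for *binary activated multilayer* (BAM) networks with their algorithm PBGNet, extending the treatment of linear classifiers by Langford and Shawe-Taylor (2002) and Germain et al. (2009). Their bound leaves the architecture and the prior mean to the user, and their conclusion raises the problem of choosing them optimally.

Their experiments favour shallow networks: from a random prior, bound minimization selects one hidden layer on five of six datasets. Biggs and Guedj (2021) and Fortier-Dubois et al. (2023) later avoided the depth-dependent factors in the complexity term. With one hidden layer there are no such factors, and the original complexity term is unchanged.

We show how far the choice of architecture and prior can improve the bound when the target is a single neuron. Every architecture can represent this target, and VC theory certifies it at rate $(\ln n)/n$ (Blumer et al., 1989). Yet, for uniform inputs on the sphere of $\mathbb R^3$ and data-independent priors, the best PBGNet certificates are as follows.

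| Hidden layers | Best certificate over all widths and prior means |
|---|---|
| none | $\Theta(n^{-1/3})$ |
| one | $n^{-1/2}$, up to logarithmic factors |
| two or more | $\Theta((\ln n)/n)$ |

Our main contribution is the middle row. Its lower bound holds in every dimension $d_0\ge3$, with no restriction on the number of neurons or the size of the prior weights. For $d_0\ge4$ we show that the three rates remain distinct, but we do not determine the middle exponent.

The closest earlier results concern different obstructions. Livni and Moran (2020) show that PAC-Bayesian bounds cannot certify thresholds uniformly over input distributions. Here the input distribution is known, so an unrestricted prior has no difficulty. Foong et al. (2020) separate one hidden layer from two for factorized posteriors, and Farquhar et al. (2020) prove a universality result for two. Both study which predictive distributions are expressible, with no budget on the divergence. Coker et al. (2022) do use such a budget, but for a standard centred prior and growing width. We know of no earlier lower bound on one hidden layer certificates that is uniform over widths and prior means.

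Our proof borrows two tools from geometric measure theory: a selection of masses in the manner of Frostman's lemma (see Mattila, 1995), and the second moment estimate for overlapping tubes of Córdoba (1977). We prove the versions that we need.

**Organisation of the paper.** Section 2 sets up the problem and treats linear classifiers. Section 3 gives the lower bound and the constructions for one hidden layer, and Section 4 handles deeper networks. Section 5 converts these results into rates. Section 6 discusses limitations, and Appendix A contains the remaining proofs.

## 2 Framework and notation

Fix $d_0\ge3$, and let $\nu$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^{d_0}$. For a target $\mathbf v\in\mathbb S$, the distribution $\mathcal D_{\mathbf v}$ draws $\mathbf x\sim\nu$ and sets $y=\operatorname{sgn}(\mathbf v\cdot\mathbf x)$. We write $\Phi$ for the standard normal distribution function. The positive constants $c,C$ may change from line to line. They depend only on $d_0$ unless stated otherwise, as does the meaning of "small".

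A BAM network has $L$ layers of widths $d_1,\dots,d_L$, with $d_L=1$, and parameters $\theta=(\mathbf W_1,\dots,\mathbf W_L)$. It is randomized as a tree. A neuron with weight vector $\mathbf w$ draws $\tilde{\mathbf w}\sim\mathcal N(\mathbf w,I)$ and outputs $\operatorname{sgn}(\tilde{\mathbf w}\cdot\mathbf s)$. In the first layer $\mathbf s=\mathbf x$. In later layers, $\mathbf s$ lists the outputs of fresh independent copies of the neurons of the preceding layer. The predictor $G_\theta(\mathbf x)$ is the expected output. For $L\le2$, it is the ordinary Gaussian average of the network.

The probability of misclassifying $\mathbf x$ is
$$\operatorname{err}(\mathbf x)=\tfrac12\big(1-\operatorname{sgn}(\mathbf v\cdot\mathbf x)\,G_\theta(\mathbf x)\big).$$
We denote its mean under $\nu$ by $\mathcal L_{\mathbf v}(\theta)$, and its mean on a sample $S$ by $\widehat{\mathcal L}_S(\theta)$.

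### 2.1 The certificate

For a prior mean $\mu=(\mathbf U_1,\dots,\mathbf U_L)$, the Kullback–Leibler divergence between the two random trees is
$$\mathcal K(\theta,\mu)=\frac12\sum_{k=1}^L d^\dagger_{k+1}\|\mathbf W_k-\mathbf U_k\|_F^2,\qquad d^\dagger_{k+1}=\prod_{i=k+1}^L d_i .$$
The last two layers have coefficient $1$. Below, $\operatorname{kl}$ denotes the divergence between Bernoulli distributions.

**Theorem 1** (Letarte et al., 2019, Theorem 3; after Seeger, 2002, and Maurer, 2004). *Fix $\mu$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D_{\mathbf v}^n$, every $\theta$ satisfies*
$$\mathcal L_{\mathbf v}(\theta)\le \operatorname{Bnd}_\mu(S,\theta):=\sup\{p:\operatorname{kl}(\widehat{\mathcal L}_S(\theta)\|p)\le\xi\},\qquad \xi=\frac{\mathcal K(\theta,\mu)+\ln(2\sqrt n/\delta)}{n}.$$

The bound is nondecreasing in the empirical loss, and equals $1-e^{-\xi}$ when that loss is zero. Also, $\operatorname{kl}(q\|p)\ge(p-q)^2/(2p)$ for $p\ge q$. Hence
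$$\tfrac12\min(1,\xi)\le\operatorname{Bnd}_\mu(S,\theta)\le2\widehat{\mathcal L}_S(\theta)+2\xi. \tag{1}$$
The best certificate is therefore governed by the *price of accuracy*
$$K_\mu(\mathbf v,\varepsilon)=\inf\{\mathcal K(\theta,\mu):\mathcal L_{\mathbf v}(\theta)<\varepsilon\}.$$

### 2.2 Building block: testing across the boundary

Draw a uniformly random orthonormal pair $(\mathbf v,\mathbf z)$ and an independent $t$ uniform on $[0,\rho]$. The *test pair* is
$$\mathbf x^\pm=\sqrt{1-t^2}\,\mathbf z\pm t\,\mathbf v .$$
For small $\rho$, the density of $\mathbf v\cdot\mathbf x$ under $\nu$ is at least $1/4$ on $[-\rho,\rho]$. Thus
$$\mathbb E[\operatorname{err}(\mathbf x^+)+\operatorname{err}(\mathbf x^-)\mid\mathbf v]\le4\mathcal L_{\mathbf v}(\theta)/\rho. \tag{2}$$

**Proposition 2.** *Let $\varepsilon$ be small.*

*(a) If $L=1$, every $\mu$ has $K_\mu(\mathbf v,\varepsilon)\ge c\varepsilon^{-2}$ on a hemisphere of targets, and $K_{\mathbf 0}(\mathbf v,\varepsilon)\le C\varepsilon^{-2}$ for all targets.*

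*(b) At every depth, $\sqrt{2K_\mu(\mathbf v,\varepsilon)}\ge 1/(16\varepsilon)-(d_2^\dagger)^{1/2}\|\mathbf U_1\|_F$.*

*Proof.* Take $\rho=8\varepsilon$, so that the right side of (2) is below $1/2$ when $\mathcal L_{\mathbf v}(\theta)<\varepsilon$.

(a) For a weight vector $\mathbf w$, the two errors sum to
$$1-\Phi(\mathbf w\cdot\mathbf x^+)+\Phi(\mathbf w\cdot\mathbf x^-)\ge1-\rho(\mathbf w\cdot\mathbf v)_+.$$
So $\mathbf w\cdot\mathbf v\ge1/(16\varepsilon)$, which gives the lower bound whenever $\mu\cdot\mathbf v\le0$. Conversely, $\mathbf w=\lambda\mathbf v$ has loss $\mathbb E\,\Phi(-\lambda|\mathbf v\cdot\mathbf x|)\le C/\lambda$.

(b) The first layer preactivations of the tree form a Gaussian vector with identity covariance. Its means at $\mathbf x^+$ and $\mathbf x^-$ are at distance at most $2\rho(d_2^\dagger)^{1/2}\|\mathbf W_1\|_F$, and the total variation distance is at most half of this. The two errors sum to at least one minus the total variation distance. Hence $(d_2^\dagger)^{1/2}\|\mathbf W_1\|_F\ge1/(16\varepsilon)$, and the triangle inequality concludes. ∎

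By (b), a price of $o(\varepsilon^{-2})$ requires a prior that changes with $\varepsilon$. We now ask how much such priors can achieve.

## 3 The case of one hidden layer

In this section $L=2$ and $d=d_1$. Hidden neuron $j$ has prior input weight $\mathbf u_j$ and prior output weight $a_j$. Its posterior weights are $\mathbf w_j$ and $b_j$. Given the hidden activations $s_j$, the posterior output is the sign of $\sum_jb_js_j+\sqrt d\,g$, where $g$ is standard normal.

### 3.1 A lower bound for every width and prior mean

**Theorem 3.** *Let $d_0\ge3$ and $L=2$. For all small $\varepsilon$, every width and every $\mu$,*
$$\nu\Big\{\mathbf v:\ K_\mu(\mathbf v,\varepsilon)\ge\frac{c}{\varepsilon\ln^5(1/\varepsilon)}\Big\}\ge c .$$

The output of a neuron is appreciably random only in a band around its hyperplane. A band transverse to the target boundary affects few test pairs. A nearly parallel band is more useful, but the prior must then stock bands in all directions, and the unused ones create noise. Two features complicate this picture: output weights may have arbitrarily different magnitudes, and bands may be piled on one another to hide their noise.

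**Reduction.** Put $\ell=\ln(1/\rho)$. We prove the following claim.

> There are absolute constants $\gamma,c_0\in(0,1)$ with this property. Let $d_0=3$, let $\rho$ be small, and set $K=\gamma^2/(\rho\ell^5)$. For every $\mu$ and every measurable map $\mathbf v\mapsto\theta(\mathbf v)$ with $\|\theta(\mathbf v)-\mu\|^2\le K$, the predictor $G_{\theta(\mathbf v)}$ satisfies
> $$\mathbb E[\operatorname{err}(\mathbf x^+)+\operatorname{err}(\mathbf x^-)]\ge c_0. \tag{3}$$

The claim extends to every $d_0\ge3$. Indeed, we may generate the test pair inside a uniformly random three-dimensional subspace. On that subspace the network depends only on the projected input weights, and projection does not increase their displacement.

To deduce Theorem 3, take $\rho=8\varepsilon/c_0$ and $V=\{\mathbf v:K_\mu(\mathbf v,\varepsilon)<K/2\}$. For $\mathbf v\in V$, let $\theta(\mathbf v)$ be the first rational parameter vector, in a fixed enumeration, with loss below $\varepsilon$ and divergence below $K/2$. It exists by continuity. Outside $V$, put $\theta(\mathbf v)=\mu$. Then (2) and (3) give $c_0\le c_0/2+2\nu(V^c)$, as required.

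In the rest of this subsection $d_0=3$, and $\rho$ is small enough that $K\ge1$ and $\ell\ge2$. The constants $c,C$ are independent of $\gamma$ and of the parameter $M$ introduced below.

**Geometry.** Let $\phi(\mathbf e,\mathbf e')$ be the sine of the angle between two unit vectors. For every fixed unit vector $\mathbf e$, every $s>0$ and every $\lambda\ge1$, Appendix A.1 shows that
$$\Pr\big(\min_\pm|\mathbf e\cdot\mathbf x^\pm|\le s\mid\mathbf v\big)\le\frac{Cs}{\phi(\mathbf e,\mathbf v)},\qquad \mathbb E\min\Big(\lambda,\frac1{\phi(\mathbf e,\mathbf v)}\Big)^2\le1+2\ln\lambda. \tag{4}$$

Let $\hat{\mathbf u}_j$ be the direction of $\mathbf u_j$, chosen arbitrarily if $\mathbf u_j=\mathbf 0$. Define
$$\sigma_j=\frac1{1+\|\mathbf u_j\|},\qquad r_j=\min(\rho,\sigma_j),\qquad \kappa_j=\frac{1+\|\mathbf u_j\|}{1+\|\mathbf u_j\times\mathbf v\|}.$$
Here $\sigma_j$ measures the width of the band, and $\kappa_j$ its alignment with the target. We have $1\le\kappa_j\le\min(1/\sigma_j,1/\phi(\hat{\mathbf u}_j,\mathbf v))$, so (4) gives
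$$r_j\,\mathbb E\kappa_j^2\le r_j\big(1+2\ln(1/\sigma_j)\big)\le C\rho\ell. \tag{5}$$
Finally, set $\Delta_j=\|\mathbf w_j-\mathbf u_j\|$, $\bar\Delta_j=\max(1,\Delta_j)$ and $T_j=\min_\pm|\mathbf u_j\cdot\mathbf x^\pm|$.

**A symmetric statistic.** Write $\Xi=(\mathbf v,\mathbf x^+,\mathbf x^-)$ and
$$Y(\tilde{\mathbf w})=\tfrac12\big(\operatorname{sgn}(\tilde{\mathbf w}\cdot\mathbf x^+)-\operatorname{sgn}(\tilde{\mathbf w}\cdot\mathbf x^-)\big).$$
Given $\Xi$, let $Y_j$ and $Y_j'$ be the values of $Y$ at draws from $\mathcal N(\mathbf u_j,I)$ and $\mathcal N(\mathbf w_j,I)$ respectively, independently over $j$. Put
$$Z=\sum_ja_jY_j+\sqrt{d/2}\,g,\qquad Z'=\sum_jb_jY_j'+\sqrt{d/2}\,g .$$

Evaluate the posterior network at $\mathbf x^+$ and $\mathbf x^-$ with the same hidden weights and independent output noises. Half the difference of the two output preactivations has the law of $Z'$. If this difference is nonpositive, one of the two points is misclassified. So the left side of (3) is at least $\Pr(Z'\le0)$.

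The unconditional law of $Z$ is symmetric, because replacing $\mathbf v$ by $-\mathbf v$ exchanges $\mathbf x^+$ and $\mathbf x^-$. We will show that $Z'$ cannot move far from $Z$, using two lemmas proved in Appendices A.2 and A.3.

Let $\alpha_j$ and $H_j$ be the total variation and Hellinger distances between the laws of $Y_j$ and $Y'_j$ given $\Xi$. Our convention is $H^2=\int(\sqrt p-\sqrt q)^2$. Thus $H$ dominates total variation, and $H^2$ is subadditive over products.

**Lemma 4** (moving one neuron). *For every $j$:*

*(a) $\mathbb E[\alpha_j\mid\mathbf v]\le C\Delta_jr_j\kappa_j$ and $\mathbb E[H_j^2\mid\mathbf v]\le C\Delta_j^2r_j\kappa_j/\bar\Delta_j$.*

*(b) If $T_j\ge\ell\bar\Delta_j$, then $H_j^2\le C\rho\Delta_j^2$.*

*(c) $\Pr(Y_j'\ne0\mid\mathbf v)\le C\rho\bar\Delta_j\kappa_j$.*

**Lemma 5** (the noise level of a prior). *For every $M\ge1$, there are a number $\tau\ge\sqrt d$, a set $J$ of neurons, and finite sets $\mathcal F_k\subset\mathbb S$ for $k\ge0$, depending only on $\mu,\rho,M$, with the following properties. Write $\omega_j=\min(1,a_j^2/\tau^2)$.*

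*(a) $\sum_{j\in J}\omega_jr_j\le1$.*

*(b) $|\mathcal F_k|\le C(k+1)^22^k/M$. For every $j\notin J$, there are $k$ and $\mathbf e\in\mathcal F_k$ with $\sigma_j\le2^{-k}$ and $\|\hat{\mathbf u}_j-\mathbf e\|\le2^{-k}$.*

*(c) $\Pr(Z\le-c\tau)\ge c/M$.*

In words, the prior fluctuates at scale $\tau$. At that scale the bands in $J$ have bounded total weighted width, and all other bands are piled in a few places.

Given $\Xi$, couple $Y_j$ and $Y_j'$ maximally for each $j\in J$, and couple the two vectors indexed by $j\notin J$ maximally. Take these couplings independent, and use the same $g$. Then
$$Z'-Z=\underbrace{\sum_j(b_j-a_j)Y_j'}_{E_1}+\underbrace{\sum_{j\in J}a_j(Y_j'-Y_j)}_{E_2}+\underbrace{\sum_{j\notin J}a_j(Y_j'-Y_j)}_{E_3}.$$

**The output weights.** Lemma 4(c) gives
$$\Pr(Y_j'\ne0\mid\mathbf v)\le C\rho\sqrt K\,\min\big(1/\rho,\ 1/\phi(\hat{\mathbf u}_j,\mathbf v)\big).$$
By Cauchy–Schwarz and (4),
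$$\mathbb E|E_1|\le\sqrt K\,(Cd\rho^2K\ell)^{1/2}\le C\gamma\tau. \tag{6}$$

**The neurons in $J$.** By Lemma 4(a), Cauchy–Schwarz, (5) and Lemma 5(a),
$$\mathbb E\min\Big(1,\frac{|E_2|}\tau\Big)\le2\sum_{j\in J}\sqrt{\omega_j}\,\mathbb E\alpha_j\le C\sqrt K\Big(\sum_{j\in J}\omega_jr_j^2\,\mathbb E\kappa_j^2\Big)^{1/2}\le C\sqrt{K\rho\ell}\le C\gamma. \tag{7}$$

**The piled neurons.** Call $j$ *weak* if $r_j\kappa_j\le\gamma\bar\Delta_j/K$, a condition that depends only on $\mathbf v$. Call $j$ *far* if $T_j\ge\ell\bar\Delta_j$. Since $\sum_j\Delta_j^2\le K$, Lemma 4 gives
$$\mathbb E\sum_{j\text{ weak or far}}H_j^2\le C\gamma+C\rho K\le C\gamma .$$
Let $\mathcal B$ be the event that some $j\notin J$ is neither weak nor far. By subadditivity and Jensen's inequality,
$$\Pr(E_3\ne0)\le\Pr(\mathcal B)+C\sqrt\gamma.$$

To bound $\Pr(\mathcal B)$, first discard the event that $\phi(\mathbf e,\mathbf v)\le2^{1-k}$ for some $k$ and some $\mathbf e\in\mathcal F_k$. We have $\Pr(\phi(\mathbf e,\mathbf v)\le s)\le s^2$, and $|\mathcal F_k|$ is an integer. So this event has probability at most
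$$4\sum_k4^{-k}|\mathcal F_k|\le4\sum_k4^{-k}|\mathcal F_k|^{3/2}\le CM^{-3/2}.$$

Outside it, suppose that $j\notin J$ is neither weak nor far. Take $k$ and $\mathbf e$ from Lemma 5(b), and write $s=2^{-k}$ and $\phi=\phi(\mathbf e,\mathbf v)>2s$. Then $\kappa_j\le2/\phi$ and $r_j\le\min(\rho,s)$. As $j$ is not weak,
$$\bar\Delta_j\le\frac{2K\min(\rho,s)}{\gamma\phi}.$$
For unit $\mathbf x$, we have $|\hat{\mathbf u}_j\cdot\mathbf x|\le\sigma_j(1+|\mathbf u_j\cdot\mathbf x|)$. As $j$ is not far,
$$\min_\pm|\mathbf e\cdot\mathbf x^\pm|\le s+\sigma_j(1+T_j)\le3s\ell\bar\Delta_j\le\frac{6s\ell K\min(\rho,s)}{\gamma\phi}.$$

The resulting condition on $\Xi$ no longer involves $j$. By both parts of (4), the probability that it holds together with $\phi>2s$ is at most $C(k+1)s\ell K\min(\rho,s)/\gamma$. Summing over $\mathbf e\in\mathcal F_k$ and over $k$ gives at most
$$\frac{C\ell K}\gamma\sum_{k\ge0}(k+1)^3\min(\rho,2^{-k})\le\frac{CK\rho\ell^5}{\gamma}=C\gamma .$$
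Therefore
$$\Pr(E_3\ne0)\le CM^{-3/2}+C\sqrt\gamma. \tag{8}$$

**Conclusion.** Apply Markov's inequality to (6) and (7), and combine with (8) and Lemma 5(c):
$$\Pr(Z'\le0)\ge c/M-CM^{-3/2}-C\sqrt\gamma .$$
Choose $M$ to be a large absolute constant, and then $\gamma$ to be a small one. The right side becomes a positive constant $c_0$. This proves (3) and Theorem 3. ∎

### 3.2 Priors that improve on the linear classifier

**Theorem 6.** *Let $L=2$ and let $\varepsilon$ be small. There is a prior mean $\mu$, of width polynomial in $1/\varepsilon$, such that every target satisfies*

*(a) $K_\mu(\mathbf v,\varepsilon)\le C\varepsilon^{-1}\ln^2(1/\varepsilon)$, if $d_0=3$;*

*(b) $K_\mu(\mathbf v,\varepsilon)\le C\varepsilon^{-2+1/d_0}$, for any fixed $d_0\ge3$.*

Part (a) matches Theorem 3 up to logarithms. Its prior stores cancelling neurons in all directions and at all scales, much like a ridgelet frame (Candès, 1999). Part (b) is proved in Appendix A.4.

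*Proof of (a).* Let $q=\lceil\log_2(1/\varepsilon)\rceil$, and let $\Lambda$ be a positive integer to be chosen.

**Prior.** For each $R\in\{1,2,4,\dots,2^q\}$, take a maximal $1$-separated set $\mathcal A_R$ on the sphere of radius $R$. At each $\mathbf u\in\mathcal A_R$, place $\Lambda R$ blocks of twelve neurons with input weight $\mathbf u$. In each block, six output weights equal $\sqrt d/R$ and six equal $-\sqrt d/R$, where $d=O(\Lambda\varepsilon^{-3})$ is the total width. The output is then the sign of $X+g$, where $X$ is the sum of the terms $\pm s_j/R$.

**Posterior.** For each $R$, choose $\mathbf u\in\mathcal A_R$ within distance $1$ of $R\mathbf v$. In each of its blocks, move the six positive neurons to $R\mathbf v$. Move the six negative neurons to $R\mathbf v\pm\mathbf e_i$, where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. Every move has length at most $2$, so $\mathcal K\le C\Lambda/\varepsilon$.

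**Loss.** Fix $\mathbf x$ with $p=\mathbf v\cdot\mathbf x\ge\varepsilon$. The unmoved blocks have mean zero. Since $\mathbb Es_j=2\Phi(\mathbf w_j\cdot\mathbf x)-1$,
$$\mathbb EX=2\Lambda\sum_R\sum_{i=1}^3\big[\Pr(|g|\le Rp)-\Pr(|g-x_i|\le Rp)\big].$$
Every bracket is nonnegative, and is positive if $x_i\ne0$. For some $R$ and $i$, both $Rp$ and $|x_i|$ lie in $[1/2,1]$. By compactness, $\mathbb EX\ge c\Lambda$.

A neuron with weight $\mathbf u$ has variance at most $2e^{-(\mathbf u\cdot\mathbf x)^2/2}$. By comparing areas, at most $CRh$ points of $\mathcal A_R$ satisfy $|\mathbf u\cdot\mathbf x|\le h$, for any $h\ge1$. Thus scale $R$, including its moved blocks, contributes at most $12\Lambda R\cdot R^{-2}(CR+1)\le C\Lambda$ to the variance. So $\operatorname{Var}X\le C\Lambda q$.

The summands of $X$ are independent and bounded by $1$. Bernstein's inequality and the Gaussian tail bound give $\operatorname{err}(\mathbf x)\le2e^{-c\Lambda/q}$. This is below $\varepsilon$ when $\Lambda$ is a large enough constant multiple of $q^2$. The case $p\le-\varepsilon$ is symmetric, and the remaining inputs have measure $\varepsilon$. The loss is thus below $2\varepsilon$, and rescaling $\varepsilon$ finishes the proof. ∎

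## 4 Networks with two or more hidden layers

A second hidden layer can silence the unused neurons. The construction below selects one of $N$ candidates at a cost of order $\ln N$. This is the classical device of pulse-position modulation on the Gaussian channel (see Verdú, 1990).

**Proposition 7.** *For every $L\ge3$ and all small $\varepsilon$, there is a prior mean $\mu$, with widths polynomial in $1/\varepsilon$, such that $K_\mu(\mathbf v,\varepsilon)\le C\ln(1/\varepsilon)$ for all $\mathbf v$.*

*Proof.* First let $L=3$. Take an $\varepsilon$-net $\mathbf v_1,\dots,\mathbf v_N$ of $\mathbb S$ with $N\le(3/\varepsilon)^{d_0}$, and put $\beta=\sqrt{2\ln(N/\varepsilon)}$. The prior is as follows.

- The first layer computes $h_i=\operatorname{sgn}(\mathbf v_i\cdot\mathbf x)$ for each $i$, and $N$ copies of $o=\operatorname{sgn}(x_1)$.
- The second layer has one neuron that copies $o$, and $N$ *selectors*. Selector $i$ has normalized preactivation $\mathbf w\cdot\mathbf s/\sqrt{2N}=\beta(h_i-2o)$, with the coefficient of $o$ spread evenly over its copies.
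- The output is the sign of the sum of the selectors plus $(N-1)o$.

Multiply the weights of all neurons except the selectors by $\lambda$. As $\lambda\to\infty$, these neurons become deterministic for almost every input.

Given $\mathbf v$, choose a nearest $\mathbf v_i$ and delete the term $-2\beta o$ from selector $i$. This changes $N$ weights of the last hidden layer, each by $2\beta\sqrt{2/N}$. So $\mathcal K=4\beta^2$.

In the limit, with probability at least $1-N\Phi(-\beta)\ge1-\varepsilon$, selector $i$ outputs $h_i$ and all other selectors output $-o$. The network then outputs $h_i$, which disagrees with the target on a set of measure at most $\varepsilon$. There are only $N$ posteriors, so by dominated convergence one finite $\lambda$ gives loss below $3\varepsilon$ for all targets. Rescale $\varepsilon$.

For $L>3$, insert copying layers, also scaled by $\lambda$, after the first layer. The divergence is unchanged. ∎

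## 5 The best certificate at each depth

Define
$$\mathcal R_L(n)=\inf_{\text{widths},\ \mu}\ \sup_{\mathbf v\in\mathbb S}\ \mathbb E_{S\sim\mathcal D_{\mathbf v}^n}\ \inf_\theta\operatorname{Bnd}_\mu(S,\theta).$$
This is the certificate obtained from the best data-independent design, followed by exact minimization of the bound.

**Theorem 8.** *Fix $d_0\ge3$ and $\delta\in(0,1)$. For large $n$, with constants depending only on $d_0$ and $\delta$,*
$$\mathcal R_1(n)=\Theta(n^{-1/3}),\qquad \mathcal R_L(n)=\Theta\Big(\frac{\ln n}n\Big)\quad\text{for every }L\ge3,$$
*and*
$$\frac{c}{\sqrt n\,(\ln n)^{5/2}}\ \le\ \mathcal R_2(n)\ \le\ \begin{cases}C\,(\ln n)/\sqrt n&\text{if }d_0=3,\\[2pt] C\,n^{-d_0/(3d_0-1)}&\text{if }d_0\ge4.\end{cases}$$
*The lower bounds also hold on average over $\mathbf v\sim\nu$, and hence for prior means drawn at random independently of the target and the data.*

*Proof.* On the event of Theorem 1, every $\theta$ has either $\operatorname{Bnd}_\mu(S,\theta)\ge\varepsilon$ or $\mathcal K(\theta,\mu)\ge K_\mu(\mathbf v,\varepsilon)$. With (1), this gives
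$$\mathbb E_S\inf_\theta\operatorname{Bnd}_\mu(S,\theta)\ge\frac{1-\delta}2\min\Big(\varepsilon,\frac{K_\mu(\mathbf v,\varepsilon)}n\Big).$$
For $L=1$, use Proposition 2 with $\varepsilon=n^{-1/3}$. For $L=2$, use Theorem 3 with $\varepsilon=n^{-1/2}(\ln n)^{-5/2}$. Both results cover a constant fraction of the targets. For $L\ge3$, use (1) and $\xi\ge(\ln n)/(2n)$.

In the other direction, apply (1) to parameters that approach the infimum defining $K_\mu$:
$$\mathbb E_S\inf_\theta\operatorname{Bnd}_\mu(S,\theta)\le2\varepsilon+\frac2n\Big(K_\mu(\mathbf v,\varepsilon)+\ln\frac{2\sqrt n}\delta\Big).$$
Use Proposition 2, Theorem 6(a), Theorem 6(b) and Proposition 7, with $\varepsilon$ equal to $n^{-1/3}$, $(\ln n)/\sqrt n$, $n^{-d_0/(3d_0-1)}$ and $1/n$ respectively. ∎

**Other forms of the bound.** The lower bounds for $L\le2$ use only two properties of the certificate: it is valid, and it is at least $c\min(1,\mathcal K/n)$. Reducing the term $\ln(2\sqrt n)$ therefore cannot help. Neither can switching to the Catoni-type bounds used by Letarte et al. (2019) and Biggs and Guedj (2021).

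## 6 Conclusion and perspectives

For halfspaces under the uniform distribution, two hidden layers are necessary and sufficient for the PBGNet certificate to reach the rate $(\ln n)/n$. With one hidden layer, no width or prior mean improves the exponent beyond $1/2$, and this exponent is exact in dimension three. The logarithmic factors remain open, as does the exponent for $d_0\ge4$. Our constructions show that good posteriors exist, but not that gradient descent finds them.

The lower bound concerns a single data-independent Gaussian prior and posteriors with the same unit covariance. It does not cover pretrained priors, union bounds over several priors, or learned variances. Some such restriction is needed: a single neuron with prior $\mathcal N(\mathbf 0,I)$ and posterior $\mathcal N(\mathbf v,\varepsilon^2I)$ has loss $O(\varepsilon)$ and divergence $O(\ln(1/\varepsilon))$. To certify halfspaces faster, PBGNet must therefore become deeper or change its family of distributions.

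## A Supplementary material

### A.1 Bands on the sphere

For $d_0\ge3$, unit vectors $\mathbf e,\mathbf e'$ and $s,s'>0$,
$$\nu(|\mathbf e\cdot\mathbf x|\le s)\le Cs,\qquad \nu\big(|\mathbf e\cdot\mathbf x|\le s,\ |\mathbf e'\cdot\mathbf x|\le s'\big)\le\frac{Css'}{\phi(\mathbf e,\mathbf e')}. \tag{9}$$
The first inequality holds because $\mathbf e\cdot\mathbf x$ has bounded density. It implies the second when $\max(s,s')\ge\phi/4$. Otherwise, the event confines the projection of $\mathbf x$ on the span of $\mathbf e,\mathbf e'$ to a parallelogram of area $4ss'/\phi$. This parallelogram lies in the disc of radius $1/2$, where the projection has bounded density.

When $d_0=3$, the variable $\mathbf e\cdot\mathbf x$ is uniform on $[-1,1]$. Hence, for $s\le1$,
$$\nu(|\mathbf e\cdot\mathbf x|\le s)=s,\qquad \Pr(\phi(\mathbf e,\mathbf v)\le s)=1-\sqrt{1-s^2}\le s^2.$$
Integrating the latter bound gives the second part of (4). Given $\mathbf v$, the point $\mathbf x^\pm$ is uniform on $\{0\le\pm\mathbf v\cdot\mathbf x\le\rho\}$, which has measure $\rho/2$. So (9) gives the first part of (4).

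### A.2 Proof of Lemma 4

Drop the index $j$. Let $p$ and $q$ be the densities of $\mathcal N(\mathbf u,I)$ and $\mathcal N(\mathbf w,I)$, and use the same letters for the measures. Let $\bar p$ be the density of $\mathcal N(\mathbf u,2I)$ if $\Delta\le1$, and $(p+q)/2$ otherwise. It depends on $\Xi$ only through $\mathbf v$. With $\beta=\Delta/\bar\Delta=\min(1,\Delta)$,
$$|p-q|\le C\beta\bar p,\qquad(\sqrt p-\sqrt q)^2\le C\beta^2\bar p .$$
For $\Delta>1$ this is immediate. For $\Delta\le1$, differentiate the density and its square root along the segment from $\mathbf u$ to $\mathbf w$. The larger variance of $\bar p$ absorbs the shift and the polynomial factors.

**Localization.** Fix $\Xi$. Suppose that $Y$ is constant outside a set $A\subseteq\mathbb R^3$ with $p(A^c)\ge1/10$. Collapsing $A^c$ to a point and using data processing gives
$$\alpha\le\int_A|p-q|,\qquad H^2\le\int_A(\sqrt p-\sqrt q)^2+10\big(p(A)-q(A)\big)^2 .$$
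Therefore
$$\alpha\le C\beta\,\bar p(A),\qquad H^2\le C\beta^2\,\bar p(A). \tag{10}$$
These bounds also hold for $A=\mathbb R^3$. To prove (a), it suffices to choose $A$ with $\mathbb E[\bar p(A)\mid\mathbf v]\le C\bar\Delta r\kappa$.

**Wide bands: $\sigma\ge\rho$.** Take $A=\{Y\ne0\}$. On $A$, we have $\sqrt{1-t^2}\,|\tilde{\mathbf w}\cdot\mathbf z|\le t|\tilde{\mathbf w}\cdot\mathbf v|$. Under $p$, these two inner products are independent Gaussians of variance $1$. So, for small $\rho$,
$$p(A)\le\sqrt{\frac2\pi}\,\frac{\rho(1+\|\mathbf u\|)}{\sqrt{1-\rho^2}}\le\frac9{10},$$
and (10) applies.

The condition $Y(\tilde{\mathbf w})\ne0$ also implies $|\tilde{\mathbf w}\cdot\mathbf x^+|\le2\rho\|\tilde{\mathbf w}\|$. By (4), for fixed $\tilde{\mathbf w}$,
$$\Pr(Y(\tilde{\mathbf w})\ne0\mid\mathbf v)\le C\rho\,\frac{\|\tilde{\mathbf w}\|}{\|\tilde{\mathbf w}\times\mathbf v\|}.$$
Now let $\tilde{\mathbf w}$ be Gaussian with mean $\mathbf m$ and covariance $I$ or $2I$. Its components along $\mathbf v$ and in the plane $\mathbf v^\perp$ are independent, and the reciprocal of the norm is locally integrable in a plane. Hence
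$$\mathbb E\frac{\|\tilde{\mathbf w}\|}{\|\tilde{\mathbf w}\times\mathbf v\|}\le1+\mathbb E|\tilde{\mathbf w}\cdot\mathbf v|\;\mathbb E\frac1{\|\tilde{\mathbf w}\times\mathbf v\|}\le C\,\frac{1+\|\mathbf m\|}{1+\|\mathbf m\times\mathbf v\|}.$$
For $\mathbf m=\mathbf u$, the last fraction is $\kappa$. For $\mathbf m=\mathbf w$, it is at most $\Delta+(1+\Delta)\kappa\le3\bar\Delta\kappa$, because $1+\|\mathbf u\times\mathbf v\|\le(1+\Delta)(1+\|\mathbf w\times\mathbf v\|)$.

This proves (a) for wide bands. The last two displays did not use $\sigma\ge\rho$, so they also prove (c) in all cases.

**Narrow bands: $\sigma<\rho$.** Take $A=\mathbb R^3$ if $T<2$, and $A=\{\|\tilde{\mathbf w}-\mathbf u\|\ge T\}$ otherwise. In the second case, $Y=Y(\mathbf u)$ outside $A$, and $p(A^c)\ge1/4$ by Markov's inequality.

In both cases, $\tilde{\mathbf w}\in A$ implies $T\le2+\|\tilde{\mathbf w}-\mathbf u\|$. Given $\mathbf v$ and $\tilde{\mathbf w}$, (4) and the trivial bound $1$ show that this has probability at most
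$$\frac{C(2+\|\tilde{\mathbf w}-\mathbf u\|)}{1+\|\mathbf u\times\mathbf v\|}=C(2+\|\tilde{\mathbf w}-\mathbf u\|)\,\sigma\kappa .$$
Integrating against $\bar p$ gives $C\bar\Delta\sigma\kappa$, which proves (a) for narrow bands.

This last choice of $A$ is admissible for every $\sigma$. If $T\ge\ell\bar\Delta$, Gaussian tails give $\bar p(A)\le Ce^{-c\ell^2}\le C\rho$. Then (10) proves (b). ∎

### A.3 Proof of Lemma 5

We repeatedly use the Paley–Zygmund inequality: $\Pr(U\ge\frac12\mathbb EU)\ge(\mathbb EU)^2/(4\mathbb EU^2)$ for $U\ge0$.

**Selecting masses.** For $k\ge0$, let $\mathcal P_k$ be a maximal $2^{-k}$-separated subset of $\mathbb S$. For $\mathbf e\in\mathcal P_k$, define the *bundle*
$$B(k,\mathbf e)=\{j:\ \sigma_j\le2^{-k},\ \|\hat{\mathbf u}_j-\mathbf e\|\le2^{-k}\}.$$
Only finitely many bundles are nonempty, and each neuron belongs to at most $C$ bundles of each level $k$.

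For $\tau>0$, let $W(\tau)$ be the maximum of $\sum_jm_j$ subject to
$$0\le m_j\le\omega_jr_j\quad\text{for all }j,\qquad\sum_{j\in B(k,\mathbf e)}m_j\le\frac{M2^{-k}}{(k+1)^2}\quad\text{for all }k,\mathbf e .$$
Lowering the upper limits $\omega_jr_j$ lowers the maximum by at most their total decrease. So $W$ is continuous, and it tends to $0$ as $\tau\to\infty$. We can therefore choose $\tau$ with $W(\tau)+d/\tau^2=1$. In particular, $\tau\ge\sqrt d$.

Fix a maximizer $(m_j)$. Let $J=\{j:m_j=\omega_jr_j\}$, and let $\mathcal F_k$ consist of those $\mathbf e\in\mathcal P_k$ whose constraint is an equality. Since $\sum_jm_j\le1$, we obtain (a) and the bound on $|\mathcal F_k|$. Every $j\notin J$ belongs to a bundle whose constraint is an equality, since otherwise $m_j$ could be increased. This proves (b).

**The selected bands overlap little.** Put
$$h(\mathbf x)=\frac d{\tau^2}+\sum_j\frac{m_j}{\sigma_j}\,\mathbf 1\{|\hat{\mathbf u}_j\cdot\mathbf x|\le\sigma_j\}.$$
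Then $\int h\,d\nu=1$. Writing $\phi_{ij}=\phi(\hat{\mathbf u}_i,\hat{\mathbf u}_j)$, (9) gives
$$\int h^2d\nu\le2+C\sum_{i,j}\frac{m_im_j}{\max(\phi_{ij},\sigma_j)} .$$
For fixed $i$, the indices $j$ with $\max(\phi_{ij},\sigma_j)\le2^{-k}$ are covered by at most $C$ bundles of level $k$. Summing over dyadic ranges yields
$$\int h^2d\nu\le2+C\sum_im_i\sum_{k\ge0}2^k\,\frac{M2^{-k}}{(k+1)^2}\le CM. \tag{11}$$

**Each selected band creates noise.** Write $\mathbf x^-=\cos\psi\;\mathbf x^++\sin\psi\;\mathbf n$, with $\psi=2\arcsin t$. Given $t$, the pair $(\mathbf x^+,\mathbf n)$ is a uniformly random orthonormal pair. Call $j$ *active* if
$$|\hat{\mathbf u}_j\cdot\mathbf x^+|\le\sigma_j,\qquad t\ge\rho/2,\qquad|\mathbf u_j\cdot\mathbf n|\ge(\|\mathbf u_j\|-1)/2 .$$
The first condition implies $|\mathbf u_j\cdot\mathbf x^+|\le1$. Given any such $\mathbf x^+$, the other two conditions hold with probability at least $\frac12\cdot\frac23$. Thus
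$$h^*=\frac d{\tau^2}+\sum_{j\text{ active}}\frac{m_j}{\sigma_j}$$
satisfies $\mathbb Eh^*\ge1/3$ and $h^*\le h(\mathbf x^+)$. By (11) and Paley–Zygmund,
$$\Pr(h^*\ge1/6)\ge c/M. \tag{12}$$

Fix $\Xi$ and an active $j$. Under $\tilde{\mathbf w}\sim\mathcal N(\mathbf u_j,I)$, the variables $\zeta=\tilde{\mathbf w}\cdot\mathbf x^+$ and $\zeta'=\tilde{\mathbf w}\cdot\mathbf n$ are independent Gaussians of variance $1$, and $|\mathbb E\zeta|\le1$.

If they have the same sign, then $Y_j=0$. This has probability at least $\Phi(-1)$. On the other hand, $|\zeta'|\ge1/(2\sigma_j)$ with probability at least $\Phi(-1)$, and $Y_j\ne0$ whenever $\zeta$ lies strictly between $0$ and $-\zeta'\tan\psi$. Since $\tan\psi\ge\rho$,
$$\Pr(Y_j\ne0\mid\Xi)\ge c\min(1,\rho/\sigma_j)=c\,r_j/\sigma_j .$$
So $Y_j$ differs from a conditionally independent copy with probability at least $c\,r_j/\sigma_j$.

**Anticoncentration.** Condition on a value of $\Xi$ with $h^*\ge1/6$, and let $\tilde Z$ be an independent copy of $Z$. Then $Z-\tilde Z=\sum_{j=0}^dX_j$, where $X_0\sim\mathcal N(0,d)$ and $X_j=a_j(Y_j-\tilde Y_j)$ are independent and symmetric.

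Let $U=\sum_j\min(1,X_j^2/\tau^2)$. Since $d\le\tau^2$ and $m_j\le\omega_jr_j$,
$$\mathbb EU\ge c\Big(\frac d{\tau^2}+\sum_{j\text{ active}}\frac{\omega_jr_j}{\sigma_j}\Big)\ge c\,h^*\ge c .$$
Also $\mathbb EU^2\le(\mathbb EU)^2+\mathbb EU$, so $\Pr(U\ge c)\ge c$.

Given the absolute values $|X_j|$, the sum $\sum_jX_j$ is a Rademacher sum with variance at least $\tau^2U$. Its fourth moment is at most three times its squared variance. Paley–Zygmund, applied to its square, gives $\Pr(|Z-\tilde Z|\ge c\tau\mid\Xi)\ge c$. Hence $\Pr(|Z|\ge c\tau\mid\Xi)\ge c$.

By (12), $\Pr(|Z|\ge c\tau)\ge c/M$. The unconditional law of $Z$ is symmetric, which proves (c). ∎

### A.4 Proof of Theorem 6(b)

Two neurons with dominant output weights will decide the label outside a thin corridor around the boundary. The noise of the other neurons then matters only inside that corridor. Set
$$\eta=\varepsilon^{1/(d_0+2)},\qquad h=\eta^{d_0},\qquad R=\eta/\varepsilon,\qquad\ell=\ln(1/\varepsilon),$$
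so that $R^2h=1/\varepsilon$.

**Prior.** Let $\mathcal P$ be a maximal $\eta$-separated subset of $\mathbb S$, so $|\mathcal P|\le C\eta^{1-d_0}$. Put $d=4|\mathcal P|+2$ and $a=\ell\sqrt d$. For each $\mathbf u\in\mathcal P$, use a block of four neurons with input weight $\mathbf u/\varepsilon$ and output weights $a,a,-a,-a$. Add two *guards*, each with input weight $\mathbf 0$ and output weight $3|\mathcal P|a$.

**Posterior.** Choose a unit vector $\mathbf e\perp\mathbf v$, and move the guards to $R(\mathbf v\pm h\mathbf e)$. In a block nearest to $\mathbf v$, move the positive neurons to $\mathbf v/\varepsilon$ and the negative neurons to $(\mathbf v\pm\eta\mathbf e)/\varepsilon$. The divergence is at most $CR^2=C\varepsilon^{-2+2/(d_0+2)}$.

**Loss.** Call a neuron *settled* at $\mathbf x$ if $|\mathbf w_j\cdot\mathbf x|\ge\ell$. Except with probability $(d+1)e^{-\ell^2/2}\le\varepsilon$, every settled neuron outputs $\operatorname{sgn}(\mathbf w_j\cdot\mathbf x)$ and the output noise has magnitude at most $a$. We work on this event.

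Write $p=\mathbf v\cdot\mathbf x$ and $p'=|\mathbf e\cdot\mathbf x|$, and assume $p>0$ by symmetry. Discard the inputs with both $p\le2\ell/R$ and $p'\le\ell/(Rh)$. By (9), they have measure at most $C\ell^2\varepsilon$.

For every remaining input, $R(p+hp')\ge\ell$. So one guard outputs $+1$, and the total contribution of the guards is nonnegative. If $p\ge hp'+\ell/R$, both guards output $+1$ and the prediction is correct.

Otherwise $p'>\ell/(Rh)$, since the input was not discarded, and so $p<2hp'\le2h$. For small $\varepsilon$ we have $2h\le\eta/2$. The preactivation means $(p\pm\eta p')/\varepsilon$ of the two moved negative neurons then have opposite signs and magnitude at least $Rp'/2\ge\ell$, so these neurons cancel.

The moved positive neurons contribute $2a$ and the unmoved blocks contribute zero, unless $p<\ell\varepsilon$ or $|\mathbf u\cdot\mathbf x|<\ell\varepsilon$ for some $\mathbf u\in\mathcal P$. At most $C$ points of $\mathcal P$ have $\phi(\mathbf u,\mathbf v)<\eta$. By (9), the exceptional inputs with $p\le2h$ have measure at most
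$$C\ell\varepsilon+C|\mathcal P|\,\ell\varepsilon h/\eta\le C\ell\varepsilon .$$

The total loss is at most $C\ell^2\varepsilon$. Since $2/(d_0+2)>1/d_0$ for $d_0\ge3$, rescaling $\varepsilon$ absorbs the logarithms and proves the claim. ∎
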